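# Semidefinite Formulations That Preserve Jacobian Nonsingularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program over a proper cone $C$ is often solved by substituting a fixed, data-independent formulation of $C$ over a symmetric cone $K$. We ask when such a substitution, with a linear penalty term allowed, can preserve strong regularity in every problem in which $C$ occurs, alone or next to other symmetric cones. For symmetric cones this means preserving the nonsingularity of Clarke's generalized Jacobian of the Karush-Kuhn-Tucker (KKT) system. We give a necessary and sufficient condition on the pair $(C,K)$. In particular, $C$ has such a real semidefinite formulation if and only if it is linearly isomorphic to a symmetric cone with no exceptional factor, and we determine the least order of a single-block formulation. This order is $4k+1$ for complex Hermitian matrices of order $k\ge2$, and at least $2^{n/2-1}$ for the second-order cone in $\mathbb R^n$. Every semidefinite formulation of the 27-dimensional exceptional cone loses existence or uniqueness of the KKT point on a nonempty open set of strongly regular problems with $m$ constraints, for each $10\le m\le17$.

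**Keywords:** Symmetric cone programming, strong regularity, constraint nondegeneracy, extended formulation, Euclidean Jordan algebra.

**AMS Subject Classification:** 90C22, 90C25, 90C31, 17C20

## 1 Introduction

Let $C$ be a proper (closed, convex, pointed and solid) cone in a Euclidean space $E$ of dimension $n\ge1$, with dual cone $C^*$. We study the linear conic program

$$
\min\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\quad x\in C, \tag{1}
$$

where $\mathcal A:E\to\mathbb R^m$ is linear and $m\ge0$. Its KKT conditions are

$$
\mathcal Ax=b,\qquad \mathcal A^*y+s=c,\qquad x\in C,\quad s\in C^*,\quad\langle x,s\rangle=0. \tag{2}
$$

We call the problem *regular* if it has a KKT point that is strongly regular in the sense of Robinson [1]. When $C$ is a symmetric cone, with metric projection $(\cdot)_+$, conditions (2) say that the map

$$
H(x,y,s):=\big(c-\mathcal A^*y-s,\ \mathcal Ax-b,\ x-(x-s)_+\big)
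$$

vanishes. For semidefinite programming (SDP), Chan and Sun [2] proved that strong regularity, primal and dual constraint nondegeneracy, and nonsingularity of Clarke's generalized Jacobian of $H$ are equivalent. Kong, Tunçel and Xiu [3], and independently Y. Wang [4], extended this to all symmetric cones.

Every symmetric cone is a linear section of a real semidefinite cone [5, Chapter III], so every problem covered by [3] can be rewritten as one covered by [2]. Can the rewriting be chosen so that a nonsingular Jacobian stays nonsingular? If so, how large must the resulting SDP be?

Particular rewritings have been examined closely. Sim and Zhao [6] and Sampourmahani, Mohammadisiahroudi and Terlaky [7] related second-order cone programs to their arrow-head SDP forms, and the correspondence of solutions in [7] is point-to-set. For complex SDP there is the usual real embedding [8] and a dual variant studied by J. Wang [9]. The theory of cone lifts, see Gouveia, Parrilo and Thomas [10] and Fawzi [11], treats arbitrary formulations, but it asks only that the feasible set be reproduced. We know of no earlier classification of the formulations that preserve regularity.

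We give such a classification for every proper cone $C$ and every symmetric target cone $K$ (Theorem 3.4). A regularity-preserving formulation exists exactly when $C$ is isomorphic to the cone of a Jordan subalgebra of a diagonal Peirce block, and the codimension of that subalgebra is at most the dimension of a complementary off-diagonal block. Thus the exceptional cone is the only irreducible symmetric cone that cannot be reduced to SDP in this way. The second-order cone in $\mathbb R^n$ can be reduced, but only at exponential cost, although its arrow-head form has order $n$. All results concern formulations chosen independently of $(\mathcal A,b,c)$.

The necessity proof shows that uniqueness of solutions forces a positive projection. That the ranges of unital positive projections carry a Jordan structure is a theorem of Effros and Størmer [12], and we include a short proof of the version we need. Projections onto Jordan subalgebras were used for dimension reduction in SDP by Permenter and Parrilo [13]. Clifford algebras, the source of our exponential bound, play a similar role for completely positive semidefinite rank in [14, 15]. The sufficiency proof is an explicit construction.

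Section 2 contains the background and the basic properties of formulations. Section 3 proves the classification and computes the least orders. Section 4 shows that, for irreducible cones of rank at least three, the subalgebra obstruction persists on open sets of problems with a prescribed number of constraints in an explicit range.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We refer to [5] for the following facts. Let $\mathcal V$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $K$. Write $\mathcal L(z)h=z\circ h$ and $\mathcal Q(z)=2\mathcal L(z)^2-\mathcal L(z^2)$. The operator $\mathcal Q(z)$ is self-adjoint and maps $K$ into $K$. It is an automorphism of $K$ when $z$ is invertible. For an idempotent $q$, it is the orthogonal projection onto the subalgebra $J(q,1)$, where $J(q,\varepsilon):=\{h:q\circ h=\varepsilon h\}$.

Let $z=\sum_i\lambda_iq_i$ be a spectral decomposition. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and put $e_\alpha=\sum_{i\in\alpha}q_i$, and similarly $e_\beta,e_\gamma$. We use the orthogonal Peirce decomposition in the form of [3, Theorem 2.3]:

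$$
\mathcal V=J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\alpha\gamma}\oplus J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}. \tag{3}
$$

Here $J_{\beta\beta}=J(e_\beta,1)$, $J_{\alpha\gamma}=J(e_\alpha,\frac12)\cap J(e_\gamma,\frac12)$, and so on. The components of $u\in\mathcal V$ are written $u_{\alpha\alpha},u_{\alpha\beta},\dots$.

For a cone $C$ and a vector $h$, define $S_C(h):=\operatorname{span}(C\cap h^\perp)$. Then

$$
S_K(z_+)=J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma},\qquad
S_K((-z)_+)=J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\beta\beta}. \tag{4}
$$

A subalgebra $\mathcal U$ of $\mathcal V$ need not contain $e$. It is itself a Euclidean Jordan algebra, with cone of squares $K\cap\mathcal U$. We say that $C$ *embeds in* $\mathcal V$ if $C$ is linearly isomorphic to $K\cap\mathcal U$ for some subalgebra $\mathcal U$.

The next proposition is a finite-dimensional form of the theorem in [12]. Its central step is Kadison's inequality [16].

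**Proposition 2.1** *Let $\rho,\sigma:E\to\mathcal V$ be linear maps with $\rho C\subseteq K$, $\sigma C^*\subseteq K$ and $\sigma^*\rho=\mathcal I$. Then $C$ embeds in $\mathcal V$.*

**Proof.** Fix $\bar x\in\operatorname{int}C$ and $\bar s\in\operatorname{int}C^*$. Suppose that $\rho\bar x\notin\operatorname{int}K$. The smallest face of $K$ containing $\rho\bar x$ is $K\cap J(q,1)$ for an idempotent $q\neq e$. It contains $\rho C$, because for $x\in C$ we have $t\bar x-x\in C$ when $t$ is large. Hence $(\rho,\mathcal Q(q)\sigma)$ satisfies the hypotheses in the smaller algebra $J(q,1)$. The same reduction applies to $\sigma\bar s$.

We may therefore assume that $\rho\bar x$ and $\sigma\bar s$ lie in $\operatorname{int}K$. Replacing $(\rho,\sigma)$ by $(T\rho,T^{-1}\sigma)$ with $T=\mathcal Q((\rho\bar x)^{-1/2})$, we may also assume that $\rho\bar x=e$.

Since $\sigma^*K\subseteq C$, the map $R:=\rho\sigma^*$ is a projection onto $\mathcal U:=\rho E$ with

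$$
RK\subseteq K,\qquad Re=e,\qquad R^*\sigma\bar s=\sigma\bar s.
$$

Let $h\in\mathcal U$ have spectral decomposition $\sum_i\lambda_iq_i$ in $\mathcal V$. From $\mathcal Q(\lambda e-h)=\lambda^2\mathcal I-2\lambda\mathcal L(h)+\mathcal Q(h)$ we get

$$
\sum_i\mathcal Q(\lambda_ie-h)Rq_i=R(h^2)-2h\circ Rh+\mathcal Q(h)e=R(h^2)-h^2 .
$$

The left side lies in $K$, and the right side is orthogonal to $\sigma\bar s\in\operatorname{int}K$. Hence $h^2=R(h^2)\in\mathcal U$, so $\mathcal U$ is a subalgebra. Finally, $\rho x\in K$ implies $x=\sigma^*\rho x\in C$. Thus $\rho C=K\cap\mathcal U$. $\square$

### 2.2 Strong regularity

A KKT point of (1) is *strongly regular* if, for $\zeta$ near zero, the generalized equation

$$
\zeta\in\big(c-\mathcal A^*y-s,\ \mathcal Ax-b,\ x\big)+\{0\}\times\{0\}\times\mathcal N_{C^*}(s) \tag{5}
$$

has a unique solution near that point, and this solution is Lipschitz continuous in $\zeta$. The set of KKT points is convex, so a regular problem has exactly one.

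**Theorem 2.2** ([3, Theorem 3.9 and Proposition 2.9]) *Let $C$ be a symmetric cone and $(x,y,s)$ a KKT point of (1). The point is strongly regular if and only if every element of Clarke's generalized Jacobian $\partial H(x,y,s)$ is nonsingular, and if and only if both of the following hold:*

(P) *$\mathcal A^*\eta\in S_{C^*}(x)$ implies $\eta=0$;*

(D) *$\mathcal Ah=0$ and $h\in S_C(s)$ imply $h=0$.*

Conditions (P) and (D) are primal and dual constraint nondegeneracy, written with orthogonal complements. They and strong regularity are invariant under changes of variables $(x,s)\mapsto(Tx,(T^*)^{-1}s)$. So the equivalence of strong regularity with (P) and (D) holds whenever $C$ is linearly isomorphic to a symmetric cone.

### 2.3 Formulations

**Definition 2.3** A *$K$-formulation* of $C$ is a tuple $\mathcal F=(\pi,\mathcal B,d,g)$, where $\pi:\mathcal V\to E$ and $\mathcal B:\mathcal V\to\mathbb R^\ell$ are linear, $d\in\mathbb R^\ell$ and $g\in\mathcal V$, such that

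$$
\inf\{\langle g,u\rangle:\ \pi u=x,\ \mathcal Bu=d,\ u\in K\}=
\begin{cases}0,&x\in C,\\+\infty,&x\notin C.\end{cases} \tag{6}
$$

The *reformulation* of (1) is

$$
\min\ \langle\pi^*c+g,u\rangle\quad\text{s.t.}\quad\mathcal A\pi u=b,\quad\mathcal Bu=d,\quad u\in K. \tag{7}
$$

For $g=0$ this is a $K$-lift in the sense of [10]. The vector $g$ allows a penalty on the auxiliary variables. Define

$$
\begin{aligned}
U(x)&:=\{u\in K:\ \pi u=x,\ \mathcal Bu=d,\ \langle g,u\rangle=0\},\\
W(s)&:=\{w\in\mathbb R^\ell:\ \pi^*s+g-\mathcal B^*w\in K,\ d^Tw=0\}.
\end{aligned}
$$

Both set-valued maps have closed, convex, semialgebraic graphs.

**Proposition 2.4** *The KKT points of (7) are the triples $(u,(y,w),v)$ such that, for some KKT point $(x,y,s)$ of (1),*

$$
u\in U(x),\qquad w\in W(s),\qquad v=\pi^*s+g-\mathcal B^*w.
$$

**Proof.** With $s:=c-\mathcal A^*y$, the dual equation of (7) is the stated formula for $v$. Whenever $\mathcal Bu=d$, it gives

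$$
\langle u,v\rangle=\langle\pi u,s\rangle+\langle g,u\rangle-d^Tw. \tag{8}
$$

If $u\in K$ and $\mathcal Bu=d$, then $\pi u\in C$ and $\langle g,u\rangle\ge0$ by (6). If $v\in K$, then taking the infimum in (6) shows that $\langle x',s\rangle-d^Tw\ge0$ for all $x'\in C$. Hence $s\in C^*$ and $d^Tw\le0$.

For primal and dual feasible points, the three terms on the right of (8) are therefore nonnegative. Complementarity holds exactly when all three vanish. $\square$

**Lemma 2.5** *Let $\Phi$ be a set-valued map between Euclidean spaces with closed convex graph, and let $F$ be a nonempty closed convex set. If $\Phi(x)$ is a singleton for a dense set of $x\in F$, then $\Phi$ is single-valued and affine on $F$.*

**Proof.** The domain of $\Phi$ is convex, so it contains $\operatorname{ri}F$. Choose $\hat x\in\operatorname{ri}F$ with $\Phi(\hat x)$ a singleton. For $x\in F$, write $\hat x=tx+(1-t)x'$ with $0<t<1$ and $x'\in\operatorname{ri}F$. The inclusion $t\Phi(x)+(1-t)\Phi(x')\subseteq\Phi(\hat x)$ shows that $\Phi(x)$ has at most one element. Convexity of the graph makes $\Phi$ affine on $\operatorname{ri}F$, and closedness extends this to $F$. $\square$

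We say that $\mathcal F$ *splits* if there are affine selections

$$
u(x)=\bar u+\rho x\in U(x)\quad(x\in C),\qquad w(s)=\bar w+\omega s\in W(s)\quad(s\in C^*).
$$

In that case we write $v(s):=\pi^*s+g-\mathcal B^*w(s)=\bar v+\sigma s$, where $\sigma=\pi^*-\mathcal B^*\omega$.

**Proposition 2.6** *If $\mathcal F$ splits, then $\bar u,\bar v\in K$, $\rho C\subseteq K$, $\sigma C^*\subseteq K$, and*

$$
\pi\rho=\sigma^*\rho=\mathcal I,\quad\mathcal B\rho=0,\quad\langle\bar u,\bar v\rangle=0,\quad\sigma^*\bar u=\rho^*\bar v=0. \tag{9}
$$

*Moreover, $C$ embeds in the subalgebra $J_{\beta\beta}$ determined by $z=\bar u-\bar v$.*

**Proof.** The inclusions follow from $u(tx),v(ts)\in K$ for all $t\ge0$. On $C\times C^*$ we have $\pi u(x)=x$ and $\mathcal Bu(x)=d$, and (8) gives

$$
\langle\bar u+\rho x,\bar v+\sigma s\rangle=\langle x,s\rangle.
$$

Both cones are solid, so comparing coefficients yields (9).

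It follows that $\bar u=z_+$, $\bar v=(-z)_+$, $\rho E\subseteq S_K(\bar v)$ and $\sigma E\subseteq S_K(\bar u)$. By (4), only the $J_{\beta\beta}$ components contribute to $\langle\rho x,\sigma s\rangle$. Hence Proposition 2.1 applies in $J_{\beta\beta}$ to $\mathcal Q(e_\beta)\rho$ and $\mathcal Q(e_\beta)\sigma$. $\square$

## 3 The Main Result

A formulation is normally applied to one conic constraint among several. If $K_0$ is a symmetric cone, then $\mathcal F$ induces a $(K\times K_0)$-formulation of $C\times K_0$ that leaves the second variable unchanged.

**Definition 3.1** A formulation $\mathcal F$ is *regular* if, for every symmetric cone $K_0$ (including the zero-dimensional one), the reformulation of every regular problem over $C\times K_0$ is regular.

We show that a formulation is regular exactly when it splits and satisfies two linear-algebraic conditions:

(R1) $\mathcal B^*\theta\in S_K(\bar u)$ implies $\theta=0$;

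(R2) $\mathcal Bh=0$, $\pi h=0$ and $h\in S_K(\bar v)$ imply $h=0$.

**Lemma 3.2** *Suppose that $\mathcal F$ splits and satisfies (R1) and (R2). Then*

$$
(x,y,s)\mapsto\big(u(x),(y,w(s)),v(s)\big)
$$

*is a bijection between the KKT points of (1) and those of (7). Each of (P) and (D) holds at a point if and only if it holds at its image. Moreover, $\mathcal F$ is regular.*

**Proof.** By (8), every element of $U(x)$ is orthogonal to $\bar v$. So (R2), applied to a difference of two elements, gives $U(x)=\{u(x)\}$. Likewise, the slack $v$ of every $w\in W(s)$ is orthogonal to $\bar u$, so (R1) gives $W(s)=\{w(s)\}$. The bijection now follows from Proposition 2.4.

Let $x\in C$ and $s\in C^*$. For $x'\in C$, (9) gives $\langle\rho x',v(s)\rangle=\langle x',s\rangle$. For $h\in K$ we have $\sigma^*h\in C$, and

$$
\langle h,v(s)\rangle=\langle h,\bar v\rangle+\langle\sigma^*h,s\rangle
$$

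is a sum of two nonnegative terms. These facts and their duals give

$$
\begin{aligned}
\rho S_C(s)&\subseteq S_K(v(s))\subseteq S_K(\bar v),&\qquad \sigma^*S_K(v(s))&\subseteq S_C(s),\\
\sigma S_{C^*}(x)&\subseteq S_K(u(x))\subseteq S_K(\bar u),&\qquad \rho^*S_K(u(x))&\subseteq S_{C^*}(x).
\end{aligned}
$$

Assume (D) for (1), and let $h\in S_K(v(s))$ satisfy $\mathcal A\pi h=0$ and $\mathcal Bh=0$. Then $\pi h=\sigma^*h\in S_C(s)$, so $\pi h=0$, and (R2) gives $h=0$. Conversely, if $h$ violates (D) for (1), then $\rho h$ violates (D) for (7).

Assume (P) for (1), and let $\pi^*\mathcal A^*\eta+\mathcal B^*\theta\in S_K(u(x))$. Applying $\rho^*$ gives $\mathcal A^*\eta\in S_{C^*}(x)$. So $\eta=0$, and (R1) gives $\theta=0$. Conversely, if $\eta$ violates (P) for (1), then

$$
\pi^*\mathcal A^*\eta-\mathcal B^*\omega\mathcal A^*\eta=\sigma\mathcal A^*\eta\in S_K(u(x)),
$$

so (P) fails for (7).

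By Proposition 2.6, $C$ is linearly isomorphic to a symmetric cone. Theorem 2.2 therefore shows that (1) is regular if and only if (7) is. The induced formulation of $C\times K_0$ splits with base points $(\bar u,0)$ and $(\bar v,0)$, and it inherits (R1) and (R2). So the same conclusion holds for it. $\square$

The converse needs only three kinds of test problems.

**Lemma 3.3** *Let $\mathcal F$ be a $K$-formulation of a proper cone $C$.*

*(i) If the reformulation of every regular problem (1) has exactly one KKT point, then $\mathcal F$ splits.*

*(ii) If $\mathcal F$ is regular, then it splits and satisfies (R1) and (R2).*

**Proof.** Identify $E$ with $\mathbb R^n$.

(i) Take $\mathcal A=\mathcal I$, $b\in\operatorname{int}C$ and $c=0$. For small $\zeta=(\zeta_1,\zeta_2,\zeta_3)$, the only solution of (5) is $(b+\zeta_2,-\zeta_1,0)$. So this problem is regular, and $U(b)$ is a singleton by Proposition 2.4.

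Next take $m=0$ and $c\in\operatorname{int}C^*$. For small $\zeta$, the only solution of (5) is $x=\zeta_3$, $s=c-\zeta_1$. So $W(c)$ is a singleton. Now apply Lemma 2.5 to $U$ on $C$ and to $W$ on $C^*$.

(ii) By (i), $\mathcal F$ splits. By Proposition 2.6, the criterion (P), (D) then applies over $C\times\mathbb S_+^{n+1}$. Consider

$$
\min\ \operatorname{tr}Y\quad\text{s.t.}\quad t=1,\quad\xi=x,\quad x\in C,\quad
Z=\begin{pmatrix}t&\xi^T\\\xi&Y\end{pmatrix}\in\mathbb S_+^{n+1}.
$$

It has the KKT point with $(x,Z)=(0,\operatorname{Diag}(1,0))$, zero multipliers, and dual slack $(0,\operatorname{Diag}(0,I))$.

The multipliers can be read off from the first row of the matrix component of $\mathcal A^*\eta$. In (P) this row must vanish, so (P) holds. A direction in (D) has $\xi=0$ and $Y=0$, and the homogeneous constraints give $t=0$ and $x=0$. So (D) holds, and the problem is regular.

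Its reformulation is therefore regular. By Proposition 2.4, its KKT point has components $\bar u$ and $\bar v$ in $\mathcal V$. Condition (P), applied to multipliers of the constraint $\mathcal Bu=d$ alone, gives (R1). Condition (D), applied to directions $(h,0)$, gives (R2). $\square$

We can now state the classification.

**Theorem 3.4** *Let $C$ be a proper cone of dimension $n$, and let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal V$. The following statements are equivalent:*

*(a) $C$ has a regular $K$-formulation.*

*(b) $C$ has a $K$-formulation that splits and satisfies (R1) and (R2).*

*(c) For some $z\in\mathcal V$, with decomposition (3), the cone $C$ embeds in $J_{\beta\beta}$ and*

$$
\dim J_{\beta\beta}-n\le\dim J_{\alpha\gamma}. \tag{10}
$$

*For every regular formulation, the KKT points of (1) and (7) correspond bijectively, and (1) is regular if and only if (7) is.*

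**Proof.** Lemmas 3.2 and 3.3 give (a) $\Leftrightarrow$ (b) and the last assertion.

(b) $\Rightarrow$ (c). Take $z=\bar u-\bar v$. Proposition 2.6 gives the embedding. By (4), conditions (R2) and (R1) give, respectively,

$$
\dim(J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\beta\beta})\le\ell+n,\qquad
\ell\le\dim(J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\alpha\gamma}).
$$

Together these imply (10).

(c) $\Rightarrow$ (b). After a linear change of variables, $E$ is a subalgebra of $J_{\beta\beta}$ and $C=C^*=K\cap E$. Let $\pi$ be the orthogonal projection onto $E$, and put $E':=J_{\beta\beta}\cap E^\perp$. By (10) there is a linear surjection $\Gamma:J_{\alpha\gamma}\to E'$. Take $g=e_\gamma$ and the constraints

$$
u_{\alpha\alpha}=e_\alpha,\qquad u_{\alpha\beta}=0,\qquad u_{\beta\beta}-\pi u=\Gamma u_{\alpha\gamma}. \tag{11}
$$

That is, $d=e_\alpha$, and $\mathcal B:\mathcal V\to J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus E'\cong\mathbb R^\ell$ is given by

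$$
\mathcal Bu=u_{\alpha\alpha}+u_{\alpha\beta}+(u_{\beta\beta}-\pi u-\Gamma u_{\alpha\gamma}).
$$

For $u\in K$ we have $\pi u\in C^*=C$ and $\langle g,u\rangle\ge0$. For $x\in C$, the point $u(x):=e_\alpha+x$ lies in $U(x)$. Hence (6) holds. Also $0\in W(s)$ for $s\in C^*$, with slack $v(s)=e_\gamma+s$. So the formulation splits, with $\bar u=e_\alpha$ and $\bar v=e_\gamma$.

On $S_K(e_\gamma)$ we have $\mathcal Bh=h-\pi h$, which proves (R2). Write $\theta=\theta_{\alpha\alpha}+\theta_{\alpha\beta}+\theta'$ with $\theta'\in E'$. Then $\mathcal B^*\theta=\theta-\Gamma^*\theta'$. If this lies in $S_K(e_\alpha)$, then (4) gives $\theta_{\alpha\alpha}=0$, $\theta_{\alpha\beta}=0$ and $\Gamma^*\theta'=0$. Since $\Gamma^*$ is injective, $\theta=0$. This proves (R1). $\square$

In (11), the requirement $u_{\beta\beta}\in E$ is neither imposed nor dropped. Its violation is tied to $u_{\alpha\gamma}$, and the term $\langle e_\gamma,u\rangle$ penalizes that block through a Schur complement.

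The penalty is essential. Suppose that a regular formulation has $g=0$. Then $-\mathcal B^*\bar w=\bar v\in S_K(\bar u)$, so $\bar v=0$ by (R1). Hence $J_{\alpha\gamma}=0$, and (10) forces $C$ to be linearly isomorphic to the face $K\cap J_{\beta\beta}$. Ordinary lifts can thus be regular only when $C$ is isomorphic to a face of $K$.

We now specialize to SDP. Let $\nu(C)$ be the least $\nu$ such that $C$ embeds in $\mathbb S^\nu$, with $\nu(C)=\infty$ if there is none. A symmetric cone determines its Jordan algebra up to isomorphism. So the classification of these algebras [5, Chapter V] and Albert's theorem [17] show that $\nu(C)<\infty$ exactly when $C$ is linearly isomorphic to a symmetric cone with no exceptional factor. The exceptional factor is the cone of positive semidefinite $3\times3$ octonionic Hermitian matrices.

**Corollary 3.5** *Let $C$ be a proper cone of dimension $n$.*

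*(i) $C$ has a regular formulation over some symmetric cone if and only if $C$ is linearly isomorphic to a symmetric cone.*

*(ii) $C$ has a regular $\mathbb S^N_+$-formulation if and only if $\nu:=\nu(C)$ is finite and*

$$
N\ \ge\ \nu+\Big\lceil2\sqrt{\nu(\nu+1)/2-n}\,\Big\rceil. \tag{12}
$$

*(iii) Let $C$ be an irreducible symmetric cone. If a formulation over $\mathbb S_+^{N_1}\times\dots\times\mathbb S_+^{N_j}$ yields exactly one KKT point for every regular problem (1), then $\max_iN_i\ge\nu(C)$.*

**Proof.** Part (i) follows from Theorem 3.4, with $z=0$ for the sufficiency.

For (ii), put $\Delta:=\nu(\nu+1)/2-n$. In $\mathbb S^N$ we have $J_{\beta\beta}\cong\mathbb S^{|\beta|}$ and $\dim J_{\alpha\gamma}=|\alpha||\gamma|$. So condition (c) requires $|\beta|\ge\nu$ and $|\alpha||\gamma|\ge\Delta$, which imply (12). Conversely, assume (12), put $t=N-\nu$, and take $|\beta|=\nu$, $|\alpha|=\lfloor t/2\rfloor$ and $|\gamma|=\lceil t/2\rceil$. Then $|\alpha||\gamma|=\lfloor t^2/4\rfloor\ge\Delta$.

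For (iii), Lemma 3.3(i) and Proposition 2.6 realize the simple algebra of $C$ as a subalgebra of $\mathbb S^{N_1}\times\dots\times\mathbb S^{N_j}$. Its projection to some factor is nonzero, hence injective. $\square$

The values of $\nu$ are classical. They add over direct products, since the identities of the factors become mutually orthogonal projections. For Hermitian matrices of order $k\ge2$ over $\mathbb R$, $\mathbb C$ and the quaternions, they are $k$, $2k$ and $4k$.

For the second-order cone in $\mathbb R^n$ with $n\ge3$, $\nu$ is the least order of $n-1$ anticommuting symmetric orthogonal matrices. This is $2\delta(n-2)$, where $\delta(1),\dots,\delta(8)=1,2,4,4,8,8,8,8$ and $\delta(i+8)=16\,\delta(i)$; see [18]. In particular, $\nu\ge2^{n/2-1}$. Substituting in (12) gives the following least orders.

| Cone $C$ | $\nu(C)$ | Least order $N$ of a regular formulation |
|---|---|---|
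| $\mathbb R^k_+$ | $k$ | $k+\lceil\sqrt{2k(k-1)}\,\rceil$ |
| complex Hermitian, order $k\ge2$ | $2k$ | $4k+1$ |
| quaternionic Hermitian, order $k\ge2$ | $4k$ | $4k+\lceil2\sqrt{6k^2+3k}\,\rceil$ |
| second-order cone in $\mathbb R^{10}$ | $16$ | $39$ |
| exceptional cone | $\infty$ | none |

The extra cone $K_0$ in Definition 3.1 is needed only for (R1), (R2) and the resulting inequality (10). By part (iii), the exponential lower bound and the exclusion of the exceptional cone already follow from uniqueness of KKT points for problems over $C$ alone, with any number of semidefinite blocks.

## 4 A Fixed Number of Constraints

The proof of Lemma 3.3(i) uses problems with $m=n$ or $m=0$. We now show that, in rank at least three, the embedding obstruction does not depend on these extreme cases. The idea is related to the theorem of Jordan and von Neumann [19] that a norm is Euclidean if it is Euclidean on every plane.

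In this section $E$ is a simple Euclidean Jordan algebra of rank $r$, with the trace inner product and cone of squares $C$. Let $a$ be the common dimension of its off-diagonal Peirce spaces. A face of rank $j$ has dimension $n_j:=j+aj(j-1)/2$, and $n=n_r$. We use the standard facts that rank is subadditive and is not increased by any $\mathcal Q(z)$.

Consider finite lists of elements of $C$ of rank at most one. An *exchange* replaces two terms by two such elements with the same sum. The four elements involved lie in one face of rank at most two.

**Lemma 4.1** *Two such lists with the same length and the same sum are connected by finitely many exchanges.*

**Proof.** We use induction on the length. If the sum $x$ is zero, all terms vanish. Otherwise choose a primitive idempotent $q$ with $\langle x,q\rangle>0$.

Suppose that two terms $x_i,x_j$ are not orthogonal to $q$. If they are proportional, replace them by $x_i+x_j$ and $0$. If not, their sum lies in the relative interior of a face $F=C\cap J(f,1)$ of rank two. Since $\mathcal Q(f)q\in F$ has rank at most one, some $h\in F$ of rank one satisfies $\langle h,q\rangle=\langle h,\mathcal Q(f)q\rangle=0$. Let $t$ be maximal with $x_i+x_j-th\in F$. This element has rank at most one, and we replace $x_i,x_j$ by it and $th$.

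Repeating this step, we reach a list with exactly one term $x'$ that is not orthogonal to $q$. A further exchange moves it to the first position.

Now $h:=x-x'\in C\cap q^\perp\subseteq J(q,0)$. So $h\circ q=h^2\circ q=0$, and $\mathcal L(h)$ commutes with $\mathcal L(q)$. Expanding $\mathcal Q(x'+h)q$ gives

$$
\mathcal Q(x)q=\mathcal Q(x')q=\langle x',q\rangle x'=\langle x,q\rangle x'.
$$

Thus $x'$ depends only on $x$ and $q$. Both lists can be given the same first term, and the induction hypothesis applies to the remaining terms. $\square$

**Theorem 4.2** *Let $r\ge3$ and $a+2\le m\le n-a-2$. Suppose that $C$ does not embed in $\mathcal V$, and let $\mathcal F$ be any $K$-formulation of $C$. Then there is a nonempty open set of data $(\mathcal A,b,c)$ with $m$ constraints for which (1) is regular and has a strictly complementary KKT point, while (7) has either no KKT point or infinitely many.*

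*In particular, this holds for every real semidefinite formulation of the exceptional cone, with any number of blocks, and every $10\le m\le17$.*

**Proof.** Suppose that there is no such open set. We show that $\mathcal F$ splits, which contradicts Proposition 2.6.

Let $M_j$ be the set of elements of $C$ of rank $j$. It is a semialgebraic manifold and an orbit of the identity component $G$ of the automorphism group of $C$ [5, Proposition IV.3.1]. The orbit maps $G\to M_j$ are open.

*Step 1: $U$ is single-valued at generic points of some rank $p\ge2$.* Let $p$ be the largest integer with $n_p\le m$. Then $2\le p<r$, and

$$
n-m\ge n-n_{p+1}+1=n_{r-p-1}+a(p+1)(r-p-1)+1\ge n_{r-p}.
$$

Given $x\in M_p$, choose $s\in M_{r-p}$ orthogonal to $x$. The subspaces $S_C(s)$ and $S_C(x)$ are orthogonal and have dimensions $n_p$ and $n_{r-p}$. So there is an operator $\mathcal A:E\to\mathbb R^m$ with $\mathcal A^*$ injective and

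$$
S_C(s)\subseteq\mathcal A^*\mathbb R^m\subseteq S_C(x)^\perp .
$$

With $b=\mathcal Ax$ and $c=s$, the KKT point $(x,0,s)$ satisfies (P) and (D).

By Robinson's implicit function theorem [1, Theorem 2.1], nearby data have a nearby KKT point. Its two ranks cannot drop and their sum is at most $r$, so they remain $p$ and $r-p$. The subspaces in (P) and (D) therefore vary continuously, and both conditions persist. Thus all nearby problems are regular and strictly complementary.

By our assumption and the convexity of KKT sets, there are arbitrarily close data for which (7) has exactly one KKT point. Proposition 2.4 now shows that

$$
\Omega:=\{x\in M_p:\ U(x)\text{ is a singleton}\}
$$

is dense in $M_p$. Since $\Omega$ is semialgebraic, it contains a dense open subset of $M_p$ [20, Section 2.8].

*Step 2: $U$ is affine on generic faces of rank at most two.* Fix such a face $F$, a face $F'\supseteq F$ of rank $p$, and a countable dense subset of $\operatorname{ri}F'\subseteq M_p$. The maps $\tau\in G$ that send all points of this subset into $\Omega$ form a residual set. For these $\tau$, Lemma 2.5 shows that $U$ is single-valued and affine on $\tau F'$. In particular, $U(0)$ is a singleton $\{\bar u\}$, and $x\mapsto U(\tau x)-\bar u$ is linear on $F$.

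*Step 3: $U$ has an affine selection.* Choose a basis $x^1,\dots,x^n\in M_1$ of $E$ and a countable dense set $X\subseteq M_1$. For $x=\sum_it_ix^i\in X$, we have

$$
x+\sum_{t_i<0}|t_i|x^i=\sum_{t_i>0}t_ix^i .
$$

Pad the two sides with zeros, and use Lemma 4.1 to connect them by exchanges. Over all $x\in X$, these exchanges involve countably many faces of rank at most two. We include among them the rays through the points of $X$ and through the $x^i$.

By Step 2 and Baire's theorem, there is one $\tau\in G$ such that $\varphi(x):=U(\tau x)-\bar u$ is single-valued and linear on each of these faces. Each chosen exchange preserves the sum of the values of $\varphi$. Hence $\varphi(x)=\sum_it_i\varphi(x^i)$ for all $x\in X$.

Let $\rho$ be the linear map with $\rho(\tau x^i)=\varphi(x^i)$. Then $\bar u+\rho x\in U(x)$ for all $x\in\tau X$. The closed convex hull of $\tau X$ is $C$, and the graph of $U$ is closed and convex. So the inclusion holds on all of $C$.

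*Step 4: $W$ has an affine selection.* Let $p'\ge2$ be the largest integer with $n_{p'}\le n-m$. The calculation in Step 1 gives $n_{r-p'}\le m$. Using KKT points with $x\in M_{r-p'}$ and $s\in M_{p'}$, we find in the same way that $W$ is single-valued on a dense open subset of $M_{p'}$. Steps 2 and 3 use only this fact and the closed convex graph, so they apply to $W$. Thus $\mathcal F$ splits.

For the last assertion, the exceptional cone has $r=3$, $a=8$ and $n=27$, and it embeds in no product of algebras $\mathbb S^{N_i}$. $\square$
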